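# LIMIT LAWS AND UNIVERSAL RATES FOR APPROXIMATE PROPER SOLUTIONS IN FINITE DIMENSIONAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems whose image is an arbitrary compact subset of the unit ball of $\mathbb R^r$, $r\ge2$, ordered by a solid closed pointed convex cone. We construct a random scalarization, the same for all these problems, whose $\varepsilon$-minimizers are Henig approximate proper solutions. Almost surely, their objective values tend to a single exact proper value with error $O(\varepsilon\log^5(1/\varepsilon))$. The support of the limit law is the closure of the Pareto front. As a function of the image, from the Hausdorff distance to the Wasserstein distance $W_p$, this law is Hölder continuous with exponent $1/p$ for every $p>1$, and no assignment of probability measures to Pareto fronts has a larger exponent. For $p=1$ the best possible modulus lies between $\varepsilon\log^{1/2}(1/\varepsilon)$ and $\varepsilon\log^4(1/\varepsilon)$, whereas convex scalarizations cannot improve on $\varepsilon^{1/2}$. In contrast, no method based on function evaluations recovers the front in the Hausdorff distance for all continuous problems.

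**Key words.** Vector optimization, approximate proper efficiency, dilating cone, random scalarization, rate of convergence, Wasserstein distance

**AMS subject classifications.** 90C29, 90C26, 90C31, 49K40

## 1. Introduction.

A numerical method for a vector optimization problem stops after finitely many steps, and it often works with inexact data. One would therefore like to know whether its output approaches exact solutions, how fast it does so, and whether the whole Pareto front can be reached in this way.

Gutiérrez, Huerga, Jiménez and Novo [8] introduced a notion of approximate proper solution in the sense of Henig [10] that is well suited to these questions. Its limit behaviour was studied by Gutiérrez, Huerga, Novo and Sama [9], using the approximating families of cones of Sterna-Karwat [18] and Kaliszewski [11]. They proved that all exact Henig proper solutions are obtained by letting the error tend to zero for each dilating cone and then taking the union over the cones. Related results for Geoffrion proper solutions are due to Shukla, Dutta, Deb and Kesarwani [17].

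These limit theorems are qualitative. Hölder estimates for efficient sets are known under growth or containment conditions on the problem (see Bednarczuk [2]). Some such condition is needed, since an arbitrarily small change of the data can create or destroy a distant part of the front. The usual guarantees for general problems are accordingly stated in terms of approximate dominance (see Warnow [20] for a recent unified account). They do not bound the distance from a computed value to an exact one.

In this paper we replace the union over the dilating cones by a random choice, and the limit set by a limit law. We show that the difficulty then disappears for every problem with compact image in a fixed ball of $\mathbb R^r$ and a solid ordering cone. The objective values of the approximate proper solutions converge at a rate that is linear up to logarithms, and the limit law charges every part of the front (Theorem 4.2). Moreover, this law is stable under perturbations of the problem, with constants that do not depend on the problem (Corollary 4.3). No convexity, smoothness or genericity is required, and the size of the error need not be known.

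We also determine all the Hölder exponents that any such construction can have (Corollary 5.2). In particular, a logarithmic loss in $W_1$ is unavoidable, and the exponents above $1/2$ are out of reach of every convex scalarization.

Several ingredients come from earlier work. Our scalarization perturbs an augmented Chebyshev function in the spirit of Steuer and Choo [19], written with the functional of Gerth and Weidner [6]. Random scalarizations were used by Paria, Kandasamy and Póczos [16] and by Golovin and Zhang [7] to obtain regret bounds. Generic well-posedness under Lipschitz perturbations goes back to Deville, Godefroy and Zizler [4]. Our quantitative form applies, at every scale, the isolation argument of Mulmuley, Vazirani and Vazirani [15] with the exponential shifts of Miller, Peng and Xu [14]. Kumabe and Yoshida [12] measured the stability of randomized graph algorithms by a transport distance. The closest estimate for arbitrary compact sets that we know is that of Chazal, Cohen-Steiner and Mérigot [3]: the law of the projection of a random point onto a compact set depends on the set with Hölder exponent $1/2$.

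Section 2 fixes the notation. In Section 3 we build the scalarization and relate it to approximate proper efficiency. Section 4 contains the limit theorem and Section 5 the lower bounds. Conclusions are drawn in Section 6.

## 2. Preliminaries.

We work in $\mathbb R^r$, $r\geq 2$, with the Euclidean norm $|\cdot|$ and closed unit ball $\mathcal B$. The ordering cone $D$ is closed, convex, pointed and solid, and $y\le_D z$ means $z-y\in D$. We fix $q\in\operatorname{int}D$ with $|q|=1$, a number $\kappa\in(0,1]$ and a linear functional $\xi$ such that
$$q+\kappa\mathcal B\subset D,\qquad \xi(d)\ge2|d|,\quad\forall\,d\in D .$$
Unless otherwise stated, $c$ and $K$ denote positive constants that depend only on these data, and they may change from line to line. We write $\ell(t):=\log(e+1/t)$ for $t>0$.

The functional $\psi(y):=\min\{s\in\mathbb R: y\le_D sq\}$ is finite and sublinear (see [6]), and
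$$\psi(y)\le s\iff y\le_D sq,\qquad \psi(y+sq)=\psi(y)+s,\qquad\psi(y)\le|y|/\kappa. \tag{2.1}$$
A function $\varphi:\mathbb R^r\to\mathbb R$ is strongly increasing if $\varphi(y)<\varphi(y+d)$ for all $y$ and all $d\in D\setminus\{0\}$.

Let $\mathcal K$ be the family of nonempty compact subsets of $\mathcal B$, and let $d_H$ be the Hausdorff distance. We study the problem
$$\text{Minimize}_D\ f(x)\ \text{ subject to }x\in S, \tag{VOP}$$
under the sole assumption that $A:=f(S)\in\mathcal K$. Any problem with compact image takes this form after scaling. Its Pareto front is
$$\operatorname{Min}A:=\{y\in A:A\cap(y-D)=\{y\}\}.$$

**Definition 2.1** ([8, 10]). *A dilating cone is a convex cone $D'\ne\mathbb R^r$ with $D\setminus\{0\}\subset\operatorname{int}D'$. Let $x_0\in S$.*

*(a) The point $x_0$ is a Henig proper solution, written $x_0\in\mathrm{He}(f,S,D)$, if $(f(S)-f(x_0))\cap(-\operatorname{int}D')=\emptyset$ for some dilating cone $D'$.*

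*(b) Let $\varepsilon>0$ and $\emptyset\neq C\subset\mathbb R^r\setminus\{0\}$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$. We write $x_0\in\mathrm{He}(f,S,C,\varepsilon)$ if some dilating cone $D'$ satisfies $C\cap(-\operatorname{int}D')=\emptyset$ and $(f(S)-f(x_0))\cap(-\varepsilon C-\operatorname{int}D')=\emptyset$.*

A decreasing sequence $\{D_n\}$ of closed pointed dilating cones with intersection $D$ is called an approximating family. For such a family in $\mathbb R^r$, [9, Theorem 3.6] gives
$$\mathrm{He}(f,S,q+D_n,\varepsilon)=\{x\in S: f(x)-f(x')\notin\varepsilon q+\operatorname{int}D_n,\ \forall\,x'\in S\}. \tag{2.2}$$
If $S$ is closed in a Hausdorff space and $f$ is continuous, then [9, Theorem 4.10(a)] states that
$$\mathrm{He}(f,S,D)=\bigcup_n\limsup_{\varepsilon\to0}\mathrm{He}(f,S,q+D_n,\varepsilon). \tag{2.3}$$

For $1\le p<\infty$, the Wasserstein distance $W_p(\mu,\mu')$ is the infimum of $(\mathbb E|y-y'|^p)^{1/p}$ over all pairs of random vectors $y,y'$ with laws $\mu,\mu'$. On the real line, $W_1$ is the $L^1$ distance between the distribution functions.

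**Definition 2.2.** *A solution rule assigns to each $A\in\mathcal K$ a Borel probability measure $\mu_A$ with $\operatorname{supp}\mu_A\subset\operatorname{cl}\operatorname{Min}A$. It is complete if this inclusion is always an equality. Its moduli are*
$$\omega_p(\varepsilon):=\sup\{W_p(\mu_A,\mu_B):A,B\in\mathcal K,\ d_H(A,B)\le\varepsilon\}.$$
*The rule is generated by a random continuous strongly increasing function $\varphi$ if each $\mu_A$ is the law of a measurably chosen minimizer of $\varphi$ on $A$.*

## 3. Properties of a random scalarization.

We first define a random function of one variable. For $j\ge1$ let $\Gamma_j:=2^{-j}\mathbb Z\cap[-1,1]$. Take independent variables $Z_{j,a}$, $j\geq1$, $a\in\Gamma_j$, where $Z_{j,a}$ has density $e^{-s}/(1-e^{-j-1})$ on $[0,j+1]$. Put
$$v_j(s):=\min_{a\in\Gamma_j}\big(|s-a|-2^{-j}Z_{j,a}\big),\qquad w(s):=\sum_{j\ge1}\frac{v_j(s)}{j(j+1)} .$$
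Each $v_j$ is 1-Lipschitz, $|v_j(0)|\le1$, and the weights add up to one. Hence $w$ is well defined and 1-Lipschitz.

Now consider the following independent random objects:

- copies $w_1,\dots,w_r$ of $w$;
- a point $u$, uniformly distributed in $2\mathcal B$;
- an integer $\nu\geq1$ with $\mathbb P(\nu=n)$ proportional to $2^{-n}n^{-2}$, so that $\mathbb E\,2^\nu<\infty$.

Our scalarizing function is
$$\varphi(y):=\psi(y-u)+2^{-\nu}\Big(\xi(y)+\frac1{\sqrt r}\sum_{i=1}^rw_i(y_i)\Big). \tag{3.1}$$
It depends neither on the problem nor on the error. For $\varepsilon\ge0$ we denote
$$M_A(\varepsilon):=\{y\in A:\varphi(y)\le\min\nolimits_A\varphi+\varepsilon\},\qquad S(\varepsilon):=\{x\in S:f(x)\in M_A(\varepsilon)\}.$$
The diameter of $M_A(\varepsilon)$ is upper semicontinuous with respect to uniform convergence of $\varphi$ on $A$, so it is a random variable.

The cones associated with $\varphi$ are
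$$D_n:=\{d:\sigma_n(-d)\le0\},\quad\text{where}\quad\sigma_n(z):=\psi(z)+2^{-n}(\xi(z)+|z|).$$

**Theorem 3.1.** *The sequence $\{D_n\}$ is an approximating family for $D$. Every realization of $\varphi$ is strongly increasing and Lipschitz with constant $\Lambda:=1/\kappa+|\xi|+1$. Moreover,*
$$S(0)\subset\mathrm{He}(f,S,D),\qquad S(\varepsilon)\subset\mathrm{He}(f,S,q+D_\nu,\varepsilon),\quad\forall\,\varepsilon>0 .$$

*Proof.* As $\sigma_n$ is sublinear, $D_n$ is a closed convex cone. It is pointed, since $\sigma_n(z)+\sigma_n(-z)\ge2^{1-n}|z|$. For $d\in D$ we have $\sigma_n(-d)\le-2^{-n}|d|$. Thus $\operatorname{int}D_n=\{d:\sigma_n(-d)<0\}$, and this set contains $D\setminus\{0\}$.

A point $d\notin D$ satisfies $\psi(-d)>0$, and it belongs to $D_n$ if and only if $\psi(-d)\le2^{-n}(\xi(d)-|d|)$. Therefore the cones decrease and their intersection is $D$.

The function $r^{-1/2}\sum_iw_i(y_i)$ is 1-Lipschitz, so
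$$\varphi(y+z)-\varphi(y)\le\sigma_\nu(z)\le\Lambda|z| .$$
This gives the two properties of $\varphi$. Finally, suppose that $f(x)-f(x')=\varepsilon q+d$ with $\varepsilon\ge0$ and $d\in\operatorname{int}D_\nu$. Since $\sigma_\nu(-q)\le-1$,
$$\varphi(f(x'))-\varphi(f(x))\le\varepsilon\sigma_\nu(-q)+\sigma_\nu(-d)<-\varepsilon ,$$
and so $x\notin S(\varepsilon)$. Both inclusions follow, by Definition 2.1(a) and (2.2). ∎

The next lemma is the reason for adding the functions $w_i$. Its bound does not depend on the function being perturbed.

**Lemma 3.2.** *Let $A\in\mathcal K$, let $h:A\to\mathbb R$ be continuous and fix a coordinate $i$. For $\varepsilon\ge0$, let $M$ be the set of $\varepsilon$-minimizers of $h(y)+w(y_i)$ on $A$. Then, with an absolute constant $K$,*
$$\mathbb P\big(\operatorname{diam}\{y_i:y\in M\}>t\big)\le K\,\frac{\varepsilon\,\ell(t)^3}{t},\qquad\forall\,t>0 .$$

*Proof.* Fix $j$ and condition on all $v_k$ with $k\ne j$. Put $b:=1/(j(j+1))$. The function to be minimized is $H(y)+b\,v_j(y_i)$, where $H$ is now deterministic. For $a\in\Gamma_j$ define
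$$c_a:=\min_{y\in A}\big(H(y)+b|y_i-a|\big),\qquad X_a:=c_a-b\,2^{-j}Z_{j,a}.$$
The minimum value on $A$ is $X_*:=\min_aX_a$.

Let $y\in M$, and let $a$ attain the minimum that defines $v_j(y_i)$. Then $X_a\le X_*+\varepsilon$. Since $v_j\le2^{-j-1}$ on $[-1,1]$, we also have
$$|y_i-a|=v_j(y_i)+2^{-j}Z_{j,a}\le(j+2)2^{-j}.$$
Hence the diameter in the statement is at most $t_j:=(j+2)2^{1-j}$, unless two different indices satisfy $X_a\le X_*+\varepsilon$. Call this last event $\mathcal T$.

Put $\eta:=2^j\varepsilon/b$ and $\theta_a:=2^j(c_a-\min_{a'\ne a}X_{a'})/b$. The variable $\theta_a$ is independent of $Z_{j,a}$. Moreover, $X_a=X_*$ if and only if $Z_{j,a}\ge\theta_a$. Ties have probability zero, so $\sum_a\mathbb P(Z_{j,a}\ge\theta_a)=1$. On $\mathcal T$, a minimizing index satisfies $\theta_a\le Z_{j,a}\le\theta_a+\eta$.

The density of $Z_{j,a}$ at $s\in[0,j+1]$ equals $\mathbb P(Z_{j,a}\ge s)+1/(e^{j+1}-1)$. Thus, for every real $\theta$,
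$$\mathbb P(\theta\le Z_{j,a}\le\theta+\eta)\le\eta\Big(\mathbb P(Z_{j,a}\ge\theta)+\frac1{e^{j+1}-1}\Big).$$
The set $\Gamma_j$ has $2^{j+1}+1\le e^{j+1}-1$ elements. Summing over $a$, we obtain
$$\mathbb P(\mathcal T)\le2\eta=2j(j+1)2^j\varepsilon .$$

For $t\ge2$ there is nothing to prove. For $t<2$, take the least $j$ with $t_j\le t$. Then $j\geq2$ and $t_{j-1}>t$, that is, $2^j<4(j+1)/t$. In particular $j\le K\ell(t)$. The probability in the statement is at most $8j(j+1)^2\varepsilon/t$, and the result follows. ∎

## 4. Limit behaviour.

We begin with an example showing that the sets in (2.3) do not approach the front uniformly in the problem, however $n$ and $\varepsilon$ are coupled.

*Example* 4.1. Take $d\in\operatorname{bd}D$ with $|d|=1/2$. Let $f$ be the identity on $S=\{0,sq-d\}$, where $0\le s\le1/4$. For $s>0$ we have $d-sq\notin D$. Thus the point $0$ is efficient if and only if $s>0$.

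Fix $n$ and $\varepsilon>0$. If $d\in\varepsilon q+\operatorname{int}D_n$, then by (2.2) the set $\mathrm{He}(f,S,q+D_n,\varepsilon)$ misses the efficient point $0$ for small $s>0$. Otherwise, for $s=0$ it contains the dominated point $0$. In both cases its Hausdorff distance to the front is at least $1/4$.

The following theorem is the main result of the paper.

**Theorem 4.2.** *Consider problem* (VOP) *with $A=f(S)\in\mathcal K$, and let $\varphi$ be given by* (3.1).

*(a) Almost surely $\varphi$ has a unique minimizer $y_A$ on $A$, and every $x\in S$ with $f(x)=y_A$ is a Henig proper solution.*

*(b) Let $R(\varepsilon):=\operatorname{diam}M_A(\varepsilon)$, so that $|f(x)-y_A|\le R(\varepsilon)$ for all the approximate proper solutions $x\in S(\varepsilon)$. For all $\varepsilon,t>0$,*
$$\mathbb P(R(\varepsilon)>t)\le K\,\frac{\varepsilon\,\ell(t)^3}t. \tag{4.1}$$
*Consequently,*
$$\mathbb E\,R(\varepsilon)\le K\varepsilon\,\ell(\varepsilon)^4,\qquad\mathbb E\,R(\varepsilon)^p\le K_p\,\varepsilon,\quad\forall\,p>1, \tag{4.2}$$
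*and almost surely $R(\varepsilon)=O(\varepsilon\,\ell(\varepsilon)^5)$ as $\varepsilon\to0$.*

*(c) For every $z\in A$ and $t\in(0,1]$,*
$$\mathbb P(y_A\le_Dz+tq)\ge c\,\frac{t^r}{\ell(t)^2}. \tag{4.3}$$

*(d) The support of the law $\mu_A$ of $y_A$ is $\operatorname{cl}\operatorname{Min}A$.*

*The constants $c$, $K$ and $K_p$ do not depend on $f$ or $S$.*

*Proof.* (a), (b) Let $\varepsilon\geq0$. If $R(\varepsilon)>t$, then some coordinate projection of $M_A(\varepsilon)$ has diameter greater than $t/\sqrt r$. Fix $i$ and condition on $u$, $\nu$ and all $w_k$ with $k\ne i$. Then
$$2^\nu\sqrt r\,\varphi(y)=h(y)+w_i(y_i)$$
with $h$ deterministic and continuous, and $M_A(\varepsilon)$ is the set of $(2^\nu\sqrt r\,\varepsilon)$-minimizers of this function. We apply Lemma 3.2, take expectations and sum over $i$. This gives
$$\mathbb P(R(\varepsilon)>t)\le Kr^2\,\mathbb E[2^\nu]\,\frac{\varepsilon\,\ell(t/\sqrt r)^3}{t},$$
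which proves (4.1).

The case $\varepsilon=0$ shows that the minimizer is almost surely unique. It is measurable, because it depends continuously on $\varphi$ among functions with a unique minimizer. Theorem 3.1 completes part (a).

Since $R(\varepsilon)\le2$, for $p>1$ we have
$$\mathbb E\,R(\varepsilon)^p=\int_0^2p\,t^{p-1}\,\mathbb P(R(\varepsilon)>t)\,dt\le Kp\,\varepsilon\int_0^2t^{p-2}\ell(t)^3dt=K_p\,\varepsilon .$$
For $p=1$ we may assume $\varepsilon<2$, and then
$$\mathbb E\,R(\varepsilon)\le\varepsilon+K\varepsilon\int_\varepsilon^2\ell(t)^3\,\frac{dt}t\le K\varepsilon\,\ell(\varepsilon)^4.$$
Finally, (4.1) gives $\mathbb P(R(2^{-k})>2^{-k}k^5)\le Kk^{-2}$. The almost sure estimate follows from the Borel–Cantelli lemma and the monotonicity of $R$.

(c) Consider the event that $2^{1-\nu}(|\xi|+1)\le t/2$ and
$$u=z+sq+z'\quad\text{for some }|s|\le1/2,\ z'\perp q,\ |z'|\le\kappa t/4 .$$
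The condition on $\nu$ has probability at least $ct/\ell(t)^2$. The condition on $u$ describes a cylinder contained in $2\mathcal B$, so it has probability at least $ct^{r-1}$. The two conditions are independent.

On this event, the inequalities $\varphi(y_A)\le\varphi(z)$ and $|y_A-z|\le2$ yield $\psi(y_A-u)\le\psi(z-u)+t/2$. By (2.1),
$$\psi(y_A-z)\le\psi(y_A-u)+\psi(u-z)\le\psi(-z')+\psi(z')+t/2\le t .$$
Hence $y_A\le_Dz+tq$.

(d) As $\varphi$ is strongly increasing, $y_A\in\operatorname{Min}A$. Conversely, let $z\in\operatorname{Min}A$. The compact sets $A\cap(z+tq-D)$ decrease to $\{z\}$ as $t\downarrow0$, so every neighbourhood of $z$ contains one of them. By (c), each of them has positive measure. ∎

Next we allow errors in the problem itself. It suffices that the upper images $A+D$ and $B+D$ be close, which is what a guarantee of approximate dominance provides.

**Corollary 4.3.** *Let $A,B\in\mathcal K$ and $\varepsilon>0$ satisfy $d_H(A+D,B+D)\le\varepsilon$. Then*
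$$\mathbb E|y_A-y_B|\le K\varepsilon\,\ell(\varepsilon)^4,\qquad\mathbb E|y_A-y_B|^p\le K_p\,\varepsilon,\quad\forall\,p>1 .$$
*In particular, $A\mapsto\mu_A$ is a complete solution rule with $\omega_1(\varepsilon)\le K\varepsilon\,\ell(\varepsilon)^4$ and $\omega_p(\varepsilon)\le(K_p\varepsilon)^{1/p}$ for all $p>1$.*

*Proof.* Since $\varphi$ is increasing, its minima on $A$ and on $A+D$ agree, and the same holds for $B$. Hence $|\min_A\varphi-\min_B\varphi|\le\Lambda\varepsilon$. Both $y_A$ and $y_B$ therefore belong to $M_{A\cup B}(\Lambda\varepsilon)$, and we apply (4.2) to $A\cup B$. For the last assertion, use Theorem 4.2(d) and the inequality $d_H(A+D,B+D)\le d_H(A,B)$. ∎

**Corollary 4.4.** *Let $S$ be a compact metric space, $f:S\to\mathcal B$ a continuous map and $(x_k)$ a dense sequence in $S$. Let $\hat x_k$ minimize $\varphi\circ f$ on $\{x_1,\dots,x_k\}$. Almost surely $f(\hat x_k)\to y_A$, and every cluster point of $(\hat x_k)$ is a Henig proper solution.*

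*If moreover $f$ is Lipschitz and $\{x_1,\dots,x_k\}$ is $h_k$-dense in $S$, with $0<h_k\to0$, then almost surely $|f(\hat x_k)-y_A|=O(h_k\,\ell(h_k)^5)$.*

*Proof.* We have $\hat x_k\in S(\varepsilon_k)$, where $\varepsilon_k:=\Lambda\,d_H(\{f(x_1),\dots,f(x_k)\},A)\to0$. In the Lipschitz case $\varepsilon_k=O(h_k)$. Now apply Theorem 4.2(a),(b). ∎

*Remark* 4.5. (a) The procedure of Corollary 4.4 only keeps the best point found so far. It uses neither $h_k$ nor a Lipschitz constant.

(b) Independent copies of $\varphi$ give a finite representation $y^1,\dots,y^k$ of the front by exact proper values, each of them stable in the sense of Corollary 4.3. For $t\in(0,1]$, apply (4.3) to the points of a $\kappa t$-net of $A$. It follows that $A+2tq\subset\{y^1,\dots,y^k\}+D$, except with probability at most $Kt^{-r}\exp(-ckt^r/\ell(t)^2)$.

## 5. Optimality of the estimates.

The first result of this section applies to all solution rules, whether or not they are complete or generated by a scalarization.

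**Theorem 5.1.** *Every solution rule satisfies, for all sufficiently small $\varepsilon>0$,*

*(a) $\omega_p(\varepsilon)\ge c\,\varepsilon^{1/p}$, for each $p\ge1$;*

*(b) $\omega_1(\varepsilon)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Both parts use the same family of finite sets. Fix a unit vector $q'\perp q$, and put $\lambda:=\kappa/16$ and $\gamma(s):=(\kappa/2)q'+sq$.

Let $m\ge1$. We consider words in the letters $\pm1$. We write $|\alpha|$ for the length of $\alpha$, $\alpha|j$ for its prefix of length $j$, and $\alpha+$, $\alpha-$ for its two extensions by one letter. Let $\mathcal N$ be the set of words of length less than $m$. For $\theta\in[-3,3]^{\mathcal N}$, let $A(\theta)$ consist of the points
$$y_\beta(\theta):=\frac18\sum_{j=0}^{m-1}\beta_{j+1}\lambda^j\gamma(\theta_{\beta|j}),\qquad|\beta|=m .$$
They lie in $\mathcal B$, since $|\gamma|\le4$ on $[-3,3]$. Their projections
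$$\langle y_\beta(\theta),q'\rangle=\sum_{j=1}^m\beta_j\lambda^j \tag{5.1}$$
are distinct and do not depend on $\theta$. For $1\le|\alpha|\le m$, let $\pi_\alpha(\theta)$ be the mass that $\mu_{A(\theta)}$ gives to the points $y_\beta$ with $\beta$ extending $\alpha$.

If $\beta$ extends $\alpha+$ and $\beta'$ extends $\alpha-$, then
$$y_\beta-y_{\beta'}=\tfrac14\lambda^{|\alpha|}(\theta_\alpha q+\zeta),\qquad|\zeta|\le\frac\kappa2+4\sum_{k\ge1}\lambda^k\le\kappa .$$
This nonzero vector belongs to $D$ if $\theta_\alpha\ge1$, and to $-D$ if $\theta_\alpha\le-1$. Dominated points of a finite set have no mass, so
$$\pi_{\alpha+}(\theta)=0\ \text{ if }\theta_\alpha\ge1,\qquad\pi_{\alpha-}(\theta)=0\ \text{ if }\theta_\alpha\le-1. \tag{5.2}$$

(a) Take $m=1$ and $\varepsilon\le1$. Move the only parameter from $-1$ to $1$ in $\lceil1/\varepsilon\rceil$ equal steps. Each step changes $A(\theta)$ by at most $\varepsilon$. By (5.2), $\pi_+$ goes from $1$ to $0$, so in some step it changes by at least $\varepsilon/2$. By (5.1), this mass must travel a distance of at least $2\lambda$. Hence $\omega_p(\varepsilon)^p\ge(2\lambda)^p\varepsilon/2$.

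(b) We move all the parameters at once, with signs chosen so that the displacements largely cancel. This exploits the classical fact that a bounded martingale with $m$ steps can have variation of order $\sqrt m$ (see [13]). We may assume that $\omega_1(\varepsilon)\to0$ as $\varepsilon\to0$, since otherwise the claim is obvious.

*Step 1: a lower bound for $W_1$.* The numbers (5.1) are ordered lexicographically. The gaps between consecutive ones are indexed by $\mathcal N$: the gap of $\alpha$ separates the extensions of $\alpha-$ from those of $\alpha+$, and its length is at least $\lambda^{|\alpha|+1}$. Let $F_\alpha(\theta)$ be the mass to the left of this gap. Projecting onto the line, we get
$$W_1(\mu_{A(\theta)},\mu_{A(\theta')})\ge\sum_{\alpha\in\mathcal N}\lambda^{|\alpha|+1}|F_\alpha(\theta)-F_\alpha(\theta')| .$$
Each $\pi_\alpha$ is the mass of a block of consecutive points. It is therefore the difference of the values of $F$ at the two adjacent gaps, with the values $0$ and $1$ at the ends. These gaps belong to proper prefixes of $\alpha$, and a given gap is adjacent to at most two blocks of each word length. As $2\sum_{k>j}\lambda^k\le4\lambda^{j+1}$, we obtain
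$$\sum_{1\le|\alpha|\le m}\lambda^{|\alpha|}|\pi_\alpha(\theta)-\pi_\alpha(\theta')|\le4\,W_1(\mu_{A(\theta)},\mu_{A(\theta')}). \tag{5.3}$$
In particular, the functions $\pi_\alpha$ are continuous.

*Step 2: smoothing.* Convolve $\pi_\alpha$ in each variable with a fixed smooth probability density supported in $[-1/2,1/2]$. This yields smooth functions $P_\alpha\ge0$ on $[-5/2,5/2]^{\mathcal N}$. Their second partial derivatives are bounded by an absolute constant, because $0\le\pi_\alpha\le1$. Moreover,
$$\sum_{1\le|\alpha|\le m}P_\alpha=m,\qquad P_{\alpha+}=0\ \text{ if }\theta_\alpha=2,\qquad P_{\alpha-}=0\ \text{ if }\theta_\alpha=-2. \tag{5.4}$$

*Step 3: a random direction.* Let $s_\alpha$, $\alpha\in\mathcal N$, be independent uniform signs, and put $T_\alpha:=\sum_{j<|\alpha|}\alpha_{j+1}s_{\alpha|j}$. Define $\tau_\alpha:=s_\alpha$ if $|T_{\alpha|j}|\le\sqrt{2m}$ for all $j\le|\alpha|$, and $\tau_\alpha:=0$ otherwise.

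This condition involves only signs of words shorter than $\alpha$. By Kolmogorov's maximal inequality, it holds with probability at least $1/2$. Hence
$$\mathbb E\,\tau_\alpha^2\ge\tfrac12,\qquad\mathbb E\,\tau_\alpha\tau_{\alpha'}=0\quad(\alpha\ne\alpha'). \tag{5.5}$$
For each $\beta$ of length $m$, the sum $\sum_{j<m}\beta_{j+1}\tau_{\beta|j}$ is a walk stopped on leaving $[-\sqrt{2m},\sqrt{2m}]$. Its absolute value is thus at most $\sqrt{2m}+1$.

Let $V_\alpha:=\lambda^{-|\alpha|}\tau_\alpha$ and $h:=\varepsilon/\sqrt m$. Replacing $\theta$ by $\theta+hV$ then moves every $y_\beta$ by at most $\varepsilon$.

*Step 4: conclusion.* Choose $m$ as the largest integer with $\varepsilon\le(\lambda/2)^{2m}$. Since $\|V\|_1\le(2/\lambda)^m$, we have $h\|V\|_1^2\le1$ and $h\|V\|_\infty\le1/2$. Let $\theta\in[-2,2]^{\mathcal N}$. Averaging (5.3) against the smoothing density gives
$$\sum_{1\le|\alpha|\le m}\lambda^{|\alpha|}|P_\alpha(\theta+hV)-P_\alpha(\theta)|\le4\,\omega_1(\varepsilon).$$
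The weights $\lambda^{|\alpha|}$ add up to at most $1$. By Taylor's formula,
$$h\sum_{1\le|\alpha|\le m}\lambda^{|\alpha|}|\langle\nabla P_\alpha(\theta),V\rangle|\le4\,\omega_1(\varepsilon)+Kh .$$
Write $\partial_\alpha$ for the derivative with respect to $\theta_\alpha$. By (5.5),
$$\mathbb E|\langle\nabla P_{\alpha\pm},V\rangle|\ge\big|\mathbb E\,\tau_\alpha\langle\nabla P_{\alpha\pm},V\rangle\big|\ge\tfrac12\lambda^{-|\alpha|}|\partial_\alpha P_{\alpha\pm}| .$$
Therefore
$$\frac{\lambda h}2\sum_{\alpha\in\mathcal N}\big(|\partial_\alpha P_{\alpha+}(\theta)|+|\partial_\alpha P_{\alpha-}(\theta)|\big)\le4\,\omega_1(\varepsilon)+Kh .$$
By (5.4), $P_{\alpha\pm}\le\int_{-2}^2|\partial_\alpha P_{\alpha\pm}|\,d\theta_\alpha$. So the mean of the last sum over $[-2,2]^{\mathcal N}$ is at least $m/4$, and
$$4\,\omega_1(\varepsilon)\ge\Big(\frac{\lambda m}8-K\Big)\frac{\varepsilon}{\sqrt m}.$$
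Since $m\ge c\log(1/\varepsilon)$ for small $\varepsilon$, the proof is complete. ∎

Corollary 4.3 and Theorem 5.1 together determine all the attainable exponents.

**Corollary 5.2.** *Let $1\le p<\infty$ and $a>0$. A solution rule with $\omega_p(\varepsilon)=O(\varepsilon^a)$ exists if and only if $a\le1/p$ and $a<1$. The complete rule generated by* (3.1) *attains all these exponents simultaneously.*

Weighted sums and augmented Chebyshev functions are convex. The next theorem shows that no randomization of such functions can replace (3.1).

**Theorem 5.3.** *If a solution rule is generated by a random convex function $\varphi$, then $\omega_1(\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon>0$, where $c>0$ depends on the law of $\varphi$.*

*Proof.* For $L\ge1$, let $G_L$ be the random compact set of points $y\in\frac12\mathcal B$ for which some $g$ with $|g|\ge1/L$ satisfies
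$$0\le\varphi(z)-\varphi(y)-\langle g,z-y\rangle\le L|z-y|^2,\qquad\forall\,z\in2\mathcal B. \tag{5.6}$$
Necessarily $g=\nabla\varphi(y)$. By Alexandrov's theorem [5, Section 6.4], a convex function has a second order expansion almost everywhere. The gradient of $\varphi$ never vanishes, since $\varphi$ has no global minimum. Thus the sets $G_L$ increase to almost all of $\frac12\mathcal B$. Fix $L$ with $\mathbb E\operatorname{vol}G_L\ge0.9\operatorname{vol}(\frac12\mathcal B)$.

Let $y,y'\in G_L$ have gradients $g,g'$. From (5.6) we get $\langle g'-g,z-y'\rangle\le L|z-y|^2$ for all $z\in2\mathcal B$. Taking the supremum over $|z-y'|=|y-y'|$ gives $|g-g'|\le4L|y-y'|$. Hence $n(y):=g/|g|$ is $8L^2$-Lipschitz on $G_L$.

For small $\rho>0$, the map $T(y):=y+\rho\,n(y)$ therefore satisfies
$$T(G_L)\subset(\tfrac12+\rho)\mathcal B,\qquad\operatorname{vol}T(G_L)\ge(1-8L^2\rho)^r\operatorname{vol}G_L .$$
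By Fubini's theorem we can fix $\rho\le1/8$ and $x\in(\frac12+\rho)\mathcal B$ such that $\mathbb P(x\in T(G_L))\ge3/4$. If $x=T(y)$, then $y$ minimizes $\varphi$ on the ball $x+\rho\mathcal B$.

Put $s:=\sqrt\varepsilon/L$. Let $N_1$ be a maximal $s/2$-separated subset of the unit sphere. Obtain $N_2$ by replacing each point of $N_1$ with a point of the sphere at distance $s/4$ from it. Both sets are $s$-dense in the sphere, and their distance is at least $s/4$. Define
$$Q_i:=x+(\rho+\varepsilon)N_i,\qquad A_i:=(x+\rho\mathcal B)\cup Q_i,\qquad i=1,2 .$$
For small $\varepsilon$ we have $A_i\in\mathcal K$ and $d_H(A_1,A_2)\le\varepsilon$.

Suppose that $x=T(y)$. Choose $n'\in N_i$ with $|n'+n(y)|\le s$, and let $z:=x+(\rho+\varepsilon)n'\in Q_i$. Then
$$\langle n(y),z-y\rangle\le(\rho+\varepsilon)s^2/2-\varepsilon\le-\varepsilon/2,\qquad|z-y|\le\rho s+\varepsilon .$$
By (5.6), for small $\varepsilon$,
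$$\varphi(z)-\varphi(y)\le-\frac\varepsilon{2L}+\frac\varepsilon{32L}+2L\varepsilon^2<0 .$$
So every minimizer on $A_i$ lies in $Q_i$, and $\mu_{A_i}(Q_i)\ge3/4$. Any coupling of the two measures gives mass at least $1/2$ to $Q_1\times Q_2$. It follows that $W_1(\mu_{A_1},\mu_{A_2})\ge\rho s/8$. ∎

A Pareto front has dimension at most $r-1$, so one might expect the exponent $r-1$ in (4.3). For the Pareto order, a scalarization with optimal stability cannot achieve it.

**Theorem 5.4.** *Let $D=\mathbb R^r_+$. Suppose that a solution rule is generated by a random function $\varphi$ and that $\omega_p(\varepsilon)=O(\varepsilon^{1/p})$ for some $p>1$. Then for every small $t>0$ there are $A\in\mathcal K$ and $z\in A$ with $\mu_A(z+tq-D)\le Kt^r$, where $K$ depends on the rule and on $p$.*

*Proof.* Let $b:=1/(2\sqrt r)$ and $t\le b/3$. Let $a^i$ have $i$-th coordinate $2t$ and all the others $-b$. Let $b^i$ have $i$-th coordinate $3t$ and all the others $-b/2$. Consider the random sets
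$$Z:=\{z\in[0,b]^r:\varphi(z)\le\varphi(z+a^i),\ \forall\,i\},\qquad V_i:=\{x\in[-b,b]^r:\varphi(x)<\varphi(x+b^i)\}.$$

If $x\in V_i$, the rule selects $x$ from $\{x,x+b^i\}$. After the $i$-th coordinate of $x+b^i$ is lowered by $3t$, that point dominates $x$, and its distance to $x$ is at least $b/2$. Hence $(b/2)^p\,\mathbb P(x\in V_i)\le\omega_p(3t)^p$, and so $\mathbb E\operatorname{vol}V_i\le Kt$.

Put $k_i(z):=\lfloor z_i/(2t)\rfloor$, and let $m_i$ be the number of values of $k_i$ on $Z$. Let $z\in Z$, and let $x\le_Dz$ satisfy $x_i\ge z_i-t$ and $x_j>z_j-b/2$ for $j\ne i$. Then
$$\varphi(x)\le\varphi(z)\le\varphi(z+a^i)<\varphi(x+b^i),$$
so $x\in V_i$. These boxes of points $x$ are disjoint for different values of $k_i(z)$ of equal parity. Thus $\operatorname{vol}V_i\ge(b/2)^{r-1}t\,m_i/2$.

Next, let $z,z'\in Z$ with $k_i(z')\ge k_i(z)+2$. Then $z'\in z+a^i+D\setminus\{0\}$, so $\varphi(z')>\varphi(z)$. Consequently, the vectors $k(z)$, $z\in Z$, with prescribed parities of the coordinates are pairwise comparable. Such a chain has at most $\sum_im_i$ elements. Therefore
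$$\operatorname{vol}Z\le2^r(2t)^r\sum_im_i\le Kt^{r-1}\sum_i\operatorname{vol}V_i .$$
Taking expectations, we find $z\in[0,b]^r$ with $\mathbb P(z\in Z)\le Kt^r$. Let $A:=\{z,z+a^1,\dots,z+a^r\}$. Its only point in $z+tq-D$ is $z$, which can be selected only if $z\in Z$. ∎

Finally, we show that Corollary 4.4 has no counterpart for the front as a set. An *evaluation method* chooses points $x_1,x_2,\ldots\in S$, possibly adaptively and at random, and observes their values. After $N$ evaluations it returns a nonempty compact set $F_N\subset\mathbb R^r$. The obstruction below resembles Bakushinskii's [1] for regularization methods that do not use the error level.

**Theorem 5.5.** *Let $S=[0,1]\cup\{2\}$. No evaluation method satisfies $d_H(F_N,\operatorname{cl}\operatorname{Min}f(S))\to0$ in probability for every continuous $f:S\to\mathcal B$.*

*Proof.* Take $d$ as in Example 4.1. For continuous $h:[0,1]\to[0,1/2]$, put $f_h(2):=0$ and $f_h(x):=h(x)q-d$ on $[0,1]$. If $\min h>0$, the front contains $0$. If $\min h=0$, the front is $\{-d\}$.

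Suppose that such a method exists. We construct functions $h_k\ge2^{-k}$ that equal $2^{-k}$ on nondegenerate intervals $I_k$, starting with $h_1\equiv1/2$ and $I_1=[0,1]$.

Given $h_k$, choose $N_k\ge k$ such that, for $f_{h_k}$, the event $\operatorname{dist}(0,F_{N_k})<1/4$ has probability at least $3/4$. Among $4N_k$ disjoint open subintervals of $I_k$, some interval $J_k$ is visited in the first $N_k$ evaluations with probability at most $1/4$. Let $h_{k+1}$ be continuous, equal to $h_k$ outside $J_k$, with values in $[2^{-k-1},2^{-k}]$ on $J_k$, and equal to $2^{-k-1}$ on an interval $I_{k+1}\subset J_k$.

The functions $h_k$ converge uniformly to a continuous $h$ with $\min h=0$, and $h=h_k$ outside $J_k$. With the same random choices, the runs for $f_h$ and $f_{h_k}$ agree until $J_k$ is visited. Hence, for $f_h$ and every $k$, we have $\operatorname{dist}(0,F_{N_k})<1/4$ with probability at least $1/2$. On this event $d_H(F_{N_k},\{-d\})>1/4$, which is a contradiction. ∎

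## 6. Conclusions.

For problems with compact image in a fixed ball of $\mathbb R^r$ and a solid ordering cone, one random scalarization makes the values of approximate proper solutions converge to an exact proper value at an almost linear rate. The limit law has the closure of the Pareto front as its support, and it depends on the problem with the best possible Hölder exponents. The front itself cannot be recovered as a set from function evaluations for all continuous problems.

The rates concern objective values. In the decision space we only obtain, for continuous problems on compact sets, that cluster points are exact proper solutions. We have not addressed the cost of minimizing $\varphi\circ f$, which is a global optimization problem. Two logarithmic gaps remain open: the power of the logarithm in the optimal modulus $\omega_1$, which lies between $1/2$ and $4$, and the need for the factor $\ell(t)^2$ in (4.3).
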